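# The Exact Complexity of Proximal SVRG with Momentum for Nonconvex Regularizers

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Zhou, Liang and Varshney (2017) proved that SVRG-APGnc, a variance reduced proximal gradient method with momentum, converges linearly under a global Kurdyka-Łojasiewicz (KŁ) inequality, even for a nonconvex regularizer. With $n$ samples and condition number $\kappa$, their guarantee amounts at best to $O(n\kappa\log(1/\epsilon))$ component gradients, which is also the cost of the deterministic method. We show that this cannot be improved. There is a single problem on which the method needs $\Omega(n\kappa\log(1/\epsilon))$ gradients, however the stepsizes below $1/L$, the epoch lengths and the samples are chosen. We then quantify the effect of nonconvexity. For $L$-smooth losses, $\rho$-weakly convex regularizers with $\rho\ge L$, and $\kappa\gtrsim n^{1/3}$, the optimally tuned method has complexity
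$$\Theta\big(n^{2/3}\min\{n,\rho/L\}^{1/3}\,\kappa\log(1/\epsilon)\big).$$
We also give matching bounds for every minibatch size. In particular, for convex regularizers proximal SVRG attains the factor $n^{2/3}$ with one sample per step, whereas earlier analyses needed $n^{2/3}$ samples per step.

## 1 Introduction

Regularized learning from $n$ samples leads to the problem
$$\min_{x\in\mathbb R^d}\ F(x)=f(x)+g(x),\qquad f=\frac1n\sum_{i=1}^n f_i. \tag{P}$$
The losses $f_i$ are smooth. The regularizer $g$ is often nonconvex, as with sparsity penalties and rank constraints.

A proximal gradient step costs $n$ component gradients. The stochastic variance reduced gradient method (SVRG) of Johnson and Zhang (2013) pays this price once per epoch, at a *snapshot* point, and then takes many cheap steps. Li et al. (2017) combined it with an extrapolation that is kept only when it lowers $F$. Their method is Algorithm 1 with batch size $b=1$. Setting $\beta_k=0$ gives ordinary proximal SVRG, to which all our results also apply.

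> **Algorithm 1: SVRG-APGnc with batch size $b$**
>
> **Input:** $y_0\in\operatorname{dom}g$, stepsize $\eta<1/L$, epoch length $m$, $\beta_k=\frac{k}{k+3}$.
>
> **For** $k=0,1,\dots$:
> 1. Set $x_k^0=y_k$ and compute $\nabla f(y_k)$.
> 2. For $t=0,\dots,m-1$, draw a batch $B$ of $b$ independent uniform indices and set
> $$v_k^t=\tfrac1b\textstyle\sum_{i\in B}\big(\nabla f_i(x_k^t)-\nabla f_i(y_k)\big)+\nabla f(y_k),\qquad x_k^{t+1}\in\operatorname{prox}_{\eta g}(x_k^t-\eta v_k^t).$$
> 3. Set $\bar x_k=x_k^m+\beta_k(x_k^m-x_{k-1}^m)$, with $\bar x_0=x_0^m$.
> 4. Set $y_{k+1}=\bar x_k$ if $F(\bar x_k)<F(x_k^m)$, and $y_{k+1}=x_k^m$ otherwise.

Under a global KŁ inequality with exponent $1/2$, Theorem 4 of Li et al. (2017) gives linear convergence for $\eta<1/(2mL)$. Their bound requires at least of order $m\kappa\log(1/\epsilon)$ epochs. It is therefore best at $m=1$, where sampling plays no role and the total cost is $O(n\kappa\log(1/\epsilon))$. For $g=0$, in contrast, single-sample SVRG needs only $O((n+n^{2/3}\kappa)\log(1/\epsilon))$ gradients (Reddi et al., 2016a). The missing factor $n^{1/3}$ could come from the analysis, from the nonsmoothness of $g$, or from its nonconvexity.

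This paper shows that it comes from nonconvexity, and determines the loss at every level of nonconvexity.

### 1.1 Main Contributions

We construct problems on which an epoch can make only limited progress, however long it is. The losses are quadratic, and the bound holds for every outcome of the sampling. For general nonconvex $g$, one problem defeats all stepsize schedules at once. Under the assumptions of Li et al. (2017), SVRG-APGnc thus has no worst-case advantage over the proximal gradient method.

We also prove a matching convergence theorem. In the setting of Li et al. (2017), it improves the guaranteed progress per epoch by a factor of order $m$. For weakly convex $g$, it allows much larger stepsizes.

The table lists the resulting factor in front of $\kappa\log(1/\epsilon)$ for large $\kappa$.

| Regularizer | Batch size | Earlier bound | This paper |
|---|---|---|---|
| arbitrary | $1$ | $O(n)$ (Li et al., 2017) | $\Theta(n)$ |
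| $\rho$-weakly convex, $\rho\ge L$ | $1$ | $O(n)$ (Li et al., 2017) | $\Theta(n^{2/3}\min\{n,\rho/L\}^{1/3})$ |
| arbitrary | $b$ | | $\Theta(b+n/\sqrt b)$ |
| convex | $b$ | $O(b+n/\sqrt b)$ (Li and Li, 2018) | $O(b+n^{2/3})$ |

### 1.2 Comparison to Related Work

**Nonconvex SVRG:** The factor $n^{2/3}$ for smooth problems is due to Reddi et al. (2016a) and Allen-Zhu and Hazan (2016). For convex $g$, Reddi et al. (2016b) obtained $n$ with $b=1$ and $n^{2/3}$ with $b=n^{2/3}$, and Li and Li (2018) obtained $b+n/\sqrt b$. Their linear rates assume proximal versions of the Polyak-Łojasiewicz (PŁ) inequality. Better single-sample bounds are known for modified methods (Allen-Zhu, 2017; Pham et al., 2020), but to our knowledge not for proximal SVRG itself.

**Nonconvex regularizers:** Xu et al. (2019) and Metel and Takeda (2019) proved upper bounds for stochastic methods with nonconvex $g$, using recursive estimators and smoothing, respectively. We address whether nonconvexity of $g$ actually slows SVRG down.

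**Lower bounds:** Oracle lower bounds under the PŁ inequality were proved by Yue et al. (2023), and for finite sums by Bai et al. (2024) and Peng et al. (2026). The finite-sum bounds also apply to recursive estimators, so their factor cannot exceed $\sqrt n$. Our bounds concern Algorithm 1 and are polynomially larger.

**Techniques:** Our first example uses the tendency of noise to push iterates away from the narrow parts of a valley. This effect is known as an entropic barrier in physics (Zwanzig, 1992), and it appears in work on implicit regularization (Blanc et al., 2020). Like Yue et al. (2023), we repeat an obstacle at geometrically decreasing scales. Our upper bound uses averaged comparison points, as in the last-iterate analyses of Zamani and Glineur (2023) and Liu and Zhou (2024). It also builds on the insight of Davis and Drusvyatskiy (2019) that noise has only a second-order cost on weakly convex problems.

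## 2 Preliminaries and Assumptions

We write $\partial F$ for the limiting subdifferential (Rockafellar and Wets, 1998) and $\iota_X$ for the indicator function of a set $X$.

**Definition 1 (Proximal map).** $\operatorname{prox}_{\eta g}(x)=\operatorname{argmin}_u\{g(u)+\frac1{2\eta}\|u-x\|^2\}$.

If this set has several elements, our results hold for every choice among them.

**Definition 2 (Weak convexity).** A function $g$ is $\rho$-weakly convex if $g+\frac\rho2\|\cdot\|^2$ is convex. The value $\rho=\infty$ imposes no restriction.

**Assumption 1.** The parameters satisfy $0<\mu\le L\le\rho\le\infty$, and:

1. Each $\nabla f_i$ is $L$-Lipschitz.
2. The function $g$ is proper, lower semicontinuous and $\rho$-weakly convex.
3. The value $F^*=\inf F$ is finite, and $r(x):=F(x)-F^*$ satisfies
$$\operatorname{dist}(0,\partial F(x))^2\ge2\mu\, r(x)\qquad\text{for all }x\in\operatorname{dom}g. \tag{1}$$

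Inequality (1) is the global KŁ property with exponent $1/2$, and we set $\kappa=L/\mu$. The setting of Li et al. (2017) is $\rho=\infty$. Convex regularizers are covered by $\rho=L$.

**Definition 3 (Complexity).** Given $n,L,\mu,\rho,b$, let
$$N_\epsilon=\inf_{\eta,m}\ \sup\ (n+2bm)\cdot\min\{k:\ \mathbb E\,r(y_k)\le\epsilon\, r(y_0)\}.$$
The supremum is over problems satisfying Assumption 1, starting points and proximal selections.

Our bounds are expressed through
$$R=\sqrt{\frac{b}{\min\{1,\eta\rho\}}}. \tag{2}$$
As we will see, $R$ is the largest useful value of $\eta Lm$ in the worst case, up to a constant factor.

## 3 Main Results

We state the lower bounds first and then the matching guarantee. Throughout, $C$ is a fixed universal constant. Complete proofs are in the supplementary materials.

### 3.1 A Lower Bound for SVRG-APGnc

**Theorem 1.** *Fix $\eta\in(0,1/L)$ and $b\ge1$, and suppose that $R^2\le n/4$ and $\kappa\ge CR$. There is a problem in $\mathbb R^{n+3}$ satisfying Assumption 1, with quadratic $f_i$ and bounded sublevel sets, and a non-optimal $y_0$, such that*
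$$r(y_k)\ge\tfrac12\exp(-CRk/\kappa)\,r(y_0)$$
*for every $k$, every $m$ and every outcome of the sampling.*

Here is the idea. The problem has a slow variable $s$, with loss proportional to $\mu s^2$, and a transverse variable $z\in\mathbb R^n$. On a thin cone around the $s$-axis, the regularizer is
$$\frac\nu2\Big(2+\sin\frac{\ln s}{\delta}\Big)\|z\|^2 .$$
This is a valley that repeatedly narrows and widens. Exact gradient steps keep $z=0$ and never notice the constrictions. Sampling errors move $z$ away from zero, and each constriction then pushes the iterate back.

Passing a constriction takes of order $R^2/b$ steps, which use of order $R^2$ samples. The errors of different components are almost orthogonal. At distance $D$ from the snapshot, their average therefore has norm at least of order $LD/R$. The passage closes once this exceeds the slope $\mu s$, that is, once $D/s$ is of order $R/\kappa$.

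The regularizer is $\frac1{6\eta}$-weakly convex, so every proximal subproblem is strongly convex. The bound does not rely on ties or on a discontinuous proximal map.

### 3.2 SVRG-APGnc with Adaptive Parameters

The preceding problem depends on $\eta$. For general nonconvex regularizers this dependence can be removed.

**Theorem 2.** *Let $\rho=\infty$, $b\le n/2$ and $\kappa\ge C\sqrt b$. There is a problem in $\mathbb R^{n+3}$ satisfying Assumption 1, with quadratic $f_i$, bounded sublevel sets and $g$ the indicator of a closed set, and a non-optimal $y_0$, with the following property. Let each inner step use any stepsize in $(0,1/L)$ and any nonempty batch of at most $b$ indices, and let each epoch have any positive length. Then*
$$r(y_k)\ge\tfrac12\exp(-C\sqrt b\,k/\kappa)\,r(y_0)\qquad\text{for all }k.$$

These choices may be made with full knowledge of the problem. For $b=1$, the method still needs $\Omega(\kappa\log(1/\epsilon))$ *full* gradients, even if all inner steps are free.

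### 3.3 A Matching Convergence Analysis

**Theorem 3.** *Let Assumption 1 hold. If $\eta L\le\frac14$ and $\eta Lm\le R/64$, then*
$$\mathbb E\,r(y_k)\le\Big(\frac{1+(1+\eta\mu/36)^{-m}}2\Big)^k r(y_0).$$

Each epoch thus removes a fraction of order $\min\{1,\eta Lm/\kappa\}$ of the gap. When $\eta Lm$ is of order $R$, this matches Theorem 1.

For $b=1$ and $\rho=\infty$, the condition is $\eta\le1/(64mL)$. Up to a constant, this is the condition of Li et al. (2017), and Theorem 1 shows that exceeding it cannot improve the worst-case order of progress per epoch. For convex $g$, Theorem 3 permits $\eta$ of order $1/(m^{2/3}L)$ with a single sample.

### 3.4 The Exact Complexity

**Theorem 4.** *Let $1\le b\le n$ and $0<\epsilon\le\frac14$, and put*
$$\Gamma=\max\Big\{b,\ \min\Big\{\frac n{\sqrt b},\ n^{2/3}\Big(\frac\rho L\Big)^{1/3}\Big\}\Big\}.$$
*Then $N_\epsilon=O((n+\Gamma\kappa)\log(1/\epsilon))$. If $\kappa\ge Cn^{1/3}$, then*
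$$N_\epsilon=\Theta\big(\Gamma\kappa\log(1/\epsilon)\big).$$
*All implied constants are universal.*

With one sample per step, the cost grows as the cube root of $\rho/L$ until it reaches the deterministic cost at $\rho=nL$. When $\rho=L$, all batch sizes up to $n^{2/3}$ have the same order of cost. When $\rho=\infty$, the factor $n^{2/3}$ is attained only by batches of order $n^{2/3}$.

The obstruction lies in the snapshot estimator. If it is replaced by the recursive estimator of Nguyen et al. (2017), one sample per step gives $O((n+\sqrt n\,\kappa)\log(1/\epsilon))$ for every $\rho\le\infty$ (Remark 1 in Section D).

## 4 Conclusion

We determined the complexity of SVRG-APGnc under the global KŁ property for large $\kappa$, every batch size $b\le n$ and every weak convexity modulus $\rho\ge L$. The cost implied by the theorem of Li et al. (2017) is optimal for their method under their assumptions. It improves if the regularizer is only moderately nonconvex, or if suitable minibatches are used.

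Our hard regularizers are built for the purpose, and the constant $C$ is large. We do not know whether standard penalties such as $\ell_0$ cause the same slowdown. The lower bounds also do not cover other momentum rules, such as extrapolation inside an epoch.

## References

- Allen-Zhu, Z. Natasha: Faster non-convex stochastic optimization via strongly non-convex parameter. *ICML*, 2017.
- Allen-Zhu, Z. and Hazan, E. Variance reduction for faster non-convex optimization. *ICML*, 2016.
- Bai, Y., Liu, Y. and Luo, L. On the complexity of finite-sum smooth optimization under the Polyak-Łojasiewicz condition. *ICML*, 2024.
- Blanc, G., Gupta, N., Valiant, G. and Valiant, P. Implicit regularization for deep neural networks driven by an Ornstein-Uhlenbeck like process. *COLT*, 2020.
- Davis, D. and Drusvyatskiy, D. Stochastic model-based minimization of weakly convex functions. *SIAM J. Optim.*, 2019.
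- Johnson, R. and Zhang, T. Accelerating stochastic gradient descent using predictive variance reduction. *NIPS*, 2013.
- Li, Q., Zhou, Y., Liang, Y. and Varshney, P. K. Convergence analysis of proximal gradient with momentum for nonconvex optimization. *ICML*, 2017. arXiv:1705.04925.
- Li, Z. and Li, J. A simple proximal stochastic gradient method for nonsmooth nonconvex optimization. *NeurIPS*, 2018.
- Liu, Z. and Zhou, Z. Revisiting the last-iterate convergence of stochastic gradient methods. *ICLR*, 2024.
- Metel, M. and Takeda, A. Simple stochastic gradient methods for non-smooth non-convex regularized optimization. *ICML*, 2019.
- Nguyen, L., Liu, J., Scheinberg, K. and Takáč, M. SARAH: A novel method for machine learning problems using stochastic recursive gradient. *ICML*, 2017.
- Peng, Y., Tang, Z. and Jia, W. Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045, 2026.
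- Pham, N., Nguyen, L., Phan, D. and Tran-Dinh, Q. ProxSARAH: An efficient algorithmic framework for stochastic composite nonconvex optimization. *JMLR*, 2020.
- Reddi, S., Hefny, A., Sra, S., Póczos, B. and Smola, A. Stochastic variance reduction for nonconvex optimization. *ICML*, 2016a.
- Reddi, S., Sra, S., Póczos, B. and Smola, A. Proximal stochastic methods for nonsmooth nonconvex finite-sum optimization. *NIPS*, 2016b.
- Rockafellar, R. T. and Wets, R. *Variational Analysis*. Springer, 1998.
- Xu, Y., Jin, R. and Yang, T. Non-asymptotic analysis of stochastic methods for non-smooth non-convex regularized problems. *NeurIPS*, 2019.
- Yue, P., Fang, C. and Lin, Z. On the lower bound of minimizing Polyak-Łojasiewicz functions. *COLT*, 2023.
- Zamani, M. and Glineur, F. Exact convergence rate of the last iterate in subgradient methods. arXiv preprint, 2023.
- Zwanzig, R. Diffusion past an entropy barrier. *J. Phys. Chem.*, 1992.

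---

# Supplementary Materials

We fix $M=3200$ and $C=2\cdot10^4M^2$.

## A The Common Part of the Examples

Assume $\kappa\ge16$. Let $a=8\mu$ and $P=I-\frac1n\mathbf 1\mathbf 1^\top$. The variable is $x=(s,z,p)\in\mathbb R\times\mathbb R^n\times\mathbb R^2$. Given $\ell\in[0,L/4]$ and a lower semicontinuous $g_0\ge0$ with $g_0(0,0)=g_0(1,0)=0$, define
$$f_i(x)=\frac a2s^2+\ell s\,(Pz)_i-\frac a2p_1,\qquad g(x)=g_0(s,z)+\iota_{\{\|p\|\le1\}}.$$
Start at $s=1$, $z=0$, $p=(0,1)$.

The Hessian of $f_i$ has norm at most $a+\ell\le L$. Since $\sum_i(Pz)_i=0$, we have $r(x)=H(s,z)+G(p)$, where
$$H=\frac a2s^2+g_0,\qquad G=\frac a2(1-p_1)+\iota_{\{\|p\|\le1\}}.$$
In particular $r(y_0)=a$, so
$$r(x)\ge\tfrac12s^2\,r(y_0). \tag{3}$$

The block $p$ serves only to disable the extrapolation.

**Lemma 1.** *If $\operatorname{dist}(0,\partial H)^2\ge2\mu H$ on $\operatorname{dom}H$, then (1) holds. Moreover, $y_{k+1}=x_k^m$ for all $k$, whatever stepsizes, batches and epoch lengths are used.*

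*Proof.* If $\|p\|=1$ and $p_1>0$, then $\operatorname{dist}(0,\partial G)^2=\frac{a^2}4(1-p_1^2)$. Elsewhere on the disc it equals $a^2/4$. In both cases it is at least $\frac a4G=2\mu G$. Adding the inequalities for the two blocks gives (1).

An inner step projects $p+(\eta a/2,0)$ onto the disc. This preserves the arc $\{\|p\|=1,\ p_1\ge0,\ p_2>0\}$ and strictly increases $p_1/p_2$. By induction, for $k\ge1$ the $p$-blocks of $x_{k-1}^m$ and $x_k^m$ are distinct points of the circle. Their extrapolation leaves the disc, so $F(\bar x_k)=\infty$. For $k=0$ we have $\bar x_0=x_0^m$. ∎

Within an epoch, write $(s_t,z_t)$ for the inner iterates, so that $(s_0,z_0)$ is the snapshot. Let $\pi_t\in\mathbb R^n$ be the empirical distribution of the batch. It is nonnegative, has at most $b$ nonzero entries, and satisfies $1/b\le\|\pi_t\|^2\le1$. The next iterate is obtained by applying $\operatorname{prox}_{\eta g_0}$ to
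$$s'=(1-\eta a)s_t-\eta\ell\langle P\pi_t,z_t-z_0\rangle,\qquad z'=z_t+\eta\ell(s_0-s_t)P\pi_t. \tag{4}$$

Finally, if $c\in\mathbb R^n$ has at most $n/2$ nonzero entries, the Cauchy-Schwarz inequality gives
$$\|Pc\|^2=\|c\|^2-\tfrac1n(\mathbf 1^\top c)^2\ge\tfrac12\|c\|^2. \tag{5}$$

## B Proof of Theorem 1

**Construction.** Put
$$J=\Big\lceil\frac{R^2}b\Big\rceil,\quad \omega=\frac1{12J},\quad \nu=\frac\omega\eta,\quad \delta=\frac{Ma}\nu,\quad \ell=\frac L{72M},\quad Q=\frac{\sqrt{b/J}}{\eta\ell}.$$
Since $R^2/b=\max\{1,1/(\eta\rho)\}$, we have $bJ\le2R^2\le n/2$ and $1/\rho\le\eta J\le2/L$. Hence
$$\frac L{24}\le\nu\le\frac\rho{12},\qquad \ell\delta\le\frac a3,\qquad \delta\le\frac{192M}\kappa,\qquad \delta Q=\frac{6912M^2\sqrt{bJ}}\kappa .$$
Together with $\kappa\ge CR$ and $R\ge1$, these give
$$M\delta\le\frac1{100},\qquad \delta(Q+9)\le\frac{CR}{2\kappa}\le\frac12. \tag{6}$$

Let $K=\{(s,z):\|z\|\le\delta s\}$. For $s>0$, define the phase $\phi=(\ln s)/\delta$ and the relative height $\zeta=\|z\|/(\delta s)$. Take
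$$g_0=\psi+\iota_K,\qquad \psi(s,z)=\frac\nu2(2+\sin\phi)\|z\|^2,\qquad\psi(0,0)=0.$$
The function $\psi$ is continuous on $K$, and the sublevel sets of $F$ are bounded.

**Weak convexity.** On $K\setminus\{0\}$, the second derivative of $\psi$ in a direction $(\dot s,\dot z)$ is
$$\nu(2+\sin\phi)\|\dot z\|^2+2\nu\cos\phi\,\frac{\langle z,\dot z\rangle}{\delta s}\,\dot s-\frac\nu2(\sin\phi+\delta\cos\phi)\zeta^2\dot s^2 .$$
Since $\zeta\le1$, this is at least $\nu(\|\dot z\|^2-2\|\dot z\||\dot s|-\dot s^2)\ge-2\nu\dot s^2$. The set $K\setminus\{0\}$ is convex, so by continuity $g_0$ is $2\nu$-weakly convex. Also $2\nu\le\min\{\rho,\frac1{6\eta}\}$.

**The KŁ inequality.** By (6), $H\le\frac a2s^2+\frac32\nu\delta^2s^2\le as^2$ on $K$. At a boundary point with $s>0$, the normal cone of $K$ is generated by $(-\delta,z/\|z\|)$.

If $\zeta\ge1/M$, the $z$-component of every subgradient of $H$ therefore has norm at least $\nu\|z\|\ge as$. If $\zeta<1/M$, the point is interior and $|\partial_s\psi|\le\frac12\nu\delta s\zeta^2\le as/2$, so $\partial_sH\ge as/2$. In both cases,
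$$\operatorname{dist}(0,\partial H)^2\ge a^2s^2/4\ge2\mu H.$$
At the origin $H=0$. Thus Assumption 1 holds.

**One step.** Fix an epoch with $s_0>0$, and suppose $s_t\ge s_0/2$. Then
$$\ell\|z_t-z_0\|\le\ell\delta(s_t+s_0)\le as_t,$$
so (4) gives $s'\ge(1-2\eta a)s_t>0$. The point $(s',0)$ has a smaller proximal objective than the origin, so $s_{t+1}>0$.

The optimality condition of the proximal step, with the normal cone above, now gives
$$s_{t+1}\big(1+\tfrac12\omega\delta\,\zeta_{t+1}^2\cos\phi_{t+1}\big)\ge s',\qquad z_{t+1}=\lambda_tz'. \tag{7}$$
Here $\lambda_t\in(0,1]$, and $\lambda_t\ge(1+3\omega)^{-1}$ unless $\zeta_{t+1}=1$.

Take logarithms in the first relation. Using $\eta a=\omega\delta/M$, $\ln(1+u)\le u$, and $\ln(1-u)\ge-2u$ for $u\in[0,\frac12]$, we obtain
$$\phi_{t+1}-\phi_t\ \ge\ -\omega\Big(\frac4M+\frac12\zeta_{t+1}^2\cos\phi_{t+1}\Big)\ \ge\ -\frac1{12}. \tag{8}$$

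**The barrier.** Choose an interval $\mathcal I=[\phi_*,\phi_*+2]$, centered at an odd multiple of $\pi$, such that
$$\phi_0-Q-2\pi<\phi_*+2\le\phi_0-Q.$$
On $\mathcal I$ we have $\cos\phi\le-\frac12$. Also $\phi_*\ge\phi_0-Q-9$. By (6), $\phi_t\ge\phi_*$ implies $s_t\ge s_0/2$, so (7) and (8) hold whenever $\phi_t\ge\phi_*$.

**Lemma 2.** *If $\phi_t,\dots,\phi_{t+J}\in\mathcal I$, then $\max\{\zeta_t,\zeta_{t+J}\}\ge\frac1{10}$.*

*Proof.* Let $h=\delta e^{\delta\phi_*}$, so that $h\le\delta s\le\frac54h$ when $\phi\in\mathcal I$. It suffices to assume $\|z_t\|<h/8$ and prove $\|z_{t+J}\|\ge h/8$.

For $0\le j<J$, the coefficient $\gamma_j=\eta\ell(s_0-s_{t+j})$ in (4) satisfies
$$\gamma_j\ge\eta\ell s_{t+j}(e^{\delta Q}-1)\ge\eta\ell Qh=h\sqrt{b/J}.$$
Define $c_0=0$ and $c_{j+1}=\lambda_{t+j}(c_j+\gamma_j\pi_{t+j})$. By (4) and (7),
$$z_{t+j}=\Lambda_jz_t+Pc_j\quad\text{for some }\Lambda_j\in(0,1].$$
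Each $c_j$ is nonnegative and has at most $bJ\le n/2$ nonzero entries. We show by induction that
$$\|c_j\|^2\ge(1+3\omega)^{-2j}\,\frac{jh^2}{2J}\qquad(0\le j\le J). \tag{9}$$

If $\zeta_{t+j+1}=1$, then $\|c_{j+1}\|\ge\|Pc_{j+1}\|\ge h-h/8$, which implies (9) for $j+1$. Otherwise, nonnegativity of $c_j$ and $\pi_{t+j}$ gives
$$\|c_{j+1}\|^2\ge\frac{\|c_j\|^2+\gamma_j^2\|\pi_{t+j}\|^2}{(1+3\omega)^2}\ge\frac{\|c_j\|^2+h^2/J}{(1+3\omega)^2},$$
which again implies (9) for $j+1$.

Since $(1+3\omega)^{2J}\le e^{1/2}<2$, we get $\|c_J\|^2\ge h^2/4$. By (5), $\|z_{t+J}\|\ge h/\sqrt8-h/8\ge h/8$. ∎

**The barrier is never crossed.** Suppose there is a first time $T$ with $\phi_T<\phi_*+\frac12$. Let $t_0$ be the last earlier time with $\phi_{t_0}>\phi_*+2$. It exists because $\phi_0>\phi_*+2$. By (8), $\phi_t\in\mathcal I$ for $t_0<t\le T$, and
$$-\frac32>\phi_T-\phi_{t_0}\ge\omega\sum_{t=t_0+1}^T\Big(\frac{\zeta_t^2}4-\frac4M\Big).$$

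Split the sum into blocks of $2J$ consecutive indices and one shorter remainder. By Lemma 2, each full block contains at least $J$ indices with $\zeta_t\ge\frac1{10}$. It therefore contributes at least $\omega(J/400-8J/M)=0$. The remainder contributes at least $-8\omega J/M>-1$. This is a contradiction.

Hence $\phi_t\ge\phi_*$ throughout the epoch, and (6) gives $s_m\ge s_0e^{-CR/(2\kappa)}$. Lemma 1, induction over the epochs, and (3) finish the proof. ∎

## C Proof of Theorem 2

**Construction.** Use Section A with $\ell=L/4$, and put
$$\delta=\frac{a\sqrt{2b}}\ell=\frac{32\sqrt{2b}}\kappa\le\frac1{50},\qquad \sigma_j=(1+8\delta)^j\quad(j\in\mathbb Z).$$
Let $g_0=\iota_X$, where $X$ is a ray carrying small cones that point toward the origin:
$$X=\{(s,0):s\ge0\}\ \cup\ \bigcup_{j\in\mathbb Z}\{(s,z):\|z\|\le s-\sigma_j\le\delta\sigma_j\}.$$
The set $X$ is closed, and $\|z\|\le\delta s$ on it. The sublevel sets of $F$ are therefore bounded.

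**The KŁ inequality.** At each point of $X$ with $s>0$, there is a feasible unit direction whose $s$-component is at most $-1/\sqrt2$. On the ray, move along the ray. Off the ray, move toward the apex of the cone.

Every Fréchet subgradient of $H$ thus has norm at least $as/\sqrt2$. This bound passes to limits, so $\operatorname{dist}(0,\partial H)^2\ge a^2s^2/2\ge2\mu H$.

**The barrier.** Fix an epoch with $s_0>0$. Let $\sigma$ be the largest apex $\sigma_j$ with $(1+22\delta)\sigma_j\le s_0$, and let $h=\delta\sigma$. Then
$$\sigma+22h\le s_0\le e^{30\delta}\sigma\le2\sigma .$$
We claim that $s_t\ge\sigma$ implies $s_{t+1}\ge\sigma$.

Let $\eta$ be the current stepsize. Set $\tau=\eta\ell\|P\pi_t\|$ and $d=4\tau h$. By (5), $\|P\pi_t\|\ge1/\sqrt{2b}$. Hence $0<\tau\le\frac14$, $0<d\le h$ and $\eta a\le\tau\delta$. From (4),
$$s'\ge s_t-\tau\delta(2s_t+s_0)\ge\sigma+\tfrac12(s_t-\sigma)-d. \tag{10}$$
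We show that no point $(s'',z'')\in X$ with $s''<\sigma$ is a nearest point of $X$ to $(s',z')$.

*Points in a cone.* Such a cone has apex at most $\sigma/(1+8\delta)$. Therefore $\|z''\|\le h$ and $s''\le\sigma\frac{1+\delta}{1+8\delta}<\sigma-3h$. Since $s'\ge\sigma-h$, the point $(\sigma+h,z'')\in X$ is strictly closer.

*Points on the ray.* If $s'\ge\sigma$, then $(\sigma,0)$ is strictly closer. Suppose instead that $s'<\sigma$. Then (10) gives $\sigma-s'\le d$ and $s_t-\sigma<2d$. Every point of $X$ with $s\ge\sigma$ satisfies $\|z\|\le s-\sigma$, so $\|z_t\|<2d$. Also $s_0-s_t\ge20h$. By (4),
$$\|z'\|\ge\tau(s_0-s_t)-\|z_t\|>5d-2d=3d.$$
The point $(\sigma+d,\ d\,z'/\|z'\|)$ lies in $X$, and its squared distance to $(s',z')$ is at most
$$4d^2+(\|z'\|-d)^2<\|z'\|^2 .$$
It is thus strictly closer than every point of the ray.

This proves the claim, so each epoch ends with $s\ge e^{-30\delta}s_0$. Since $60\delta\le C\sqrt b/\kappa$, Lemma 1 and (3) finish the proof. ∎

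## D Proof of Theorem 3

Condition on the snapshot. Write $x_0,\dots,x_m$ for the iterates of the epoch and $\mathbb E_t$ for expectation given the history up to $x_t$. The error $e_t=v_t-\nabla f(x_t)$ is an average of $b$ independent centered terms, so
$$\mathbb E_te_t=0,\qquad\mathbb E_t\|e_t\|^2\le\frac{L^2}b\|x_t-x_0\|^2. \tag{11}$$

Put $q=\eta\mu/36$. We will find a number $\mathcal N$ such that
$$\mathbb E\,r(x_m)\le r(x_0)-\mathcal N\qquad\text{and}\qquad\mathbb E\,r(x_m)\le(1+q)^{-m}r(x_0)+\mathcal N. \tag{12}$$
Averaging these inequalities proves the theorem, because $F(y_{k+1})\le F(x_m)$.

**Lemma 3.** *For each $u\in\operatorname{dom}g$ there is a point $\hat u$ with $r(\hat u)+\frac3\eta\|\hat u-u\|^2\le r(u)/(1+q)$.*

*Proof.* Let $\hat u$ minimize $r(\cdot)+\frac6\eta\|\cdot-u\|^2$, and put $E=\frac6\eta\|\hat u-u\|^2$. Then $r(\hat u)+E\le r(u)$ and $\frac{12}\eta(u-\hat u)\in\partial F(\hat u)$. By (1), $E\ge3q\,r(\hat u)$. Since $q\le\frac13$, it follows that $(1+q)(r(\hat u)+E/2)\le r(\hat u)+E$. ∎

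**Lemma 4.** *Let $\chi=\max\{0,1-\eta\rho\}$. For every $u\in\operatorname{dom}g$,*
$$r(x_{t+1})+\frac\chi{2\eta}\|x_{t+1}-u\|^2\le r(u)+\frac{1+\eta L}{2\eta}\|x_t-u\|^2-\frac3{8\eta}\|x_{t+1}-x_t\|^2+\langle e_t,u-x_{t+1}\rangle .$$

*Proof.* The point $x_{t+1}$ minimizes
$$\Phi(u)=f(x_t)+\langle v_t,u-x_t\rangle+g(u)+\tfrac1{2\eta}\|u-x_t\|^2 .$$
This function is $\chi/\eta$-strongly convex if $\chi>0$. In all cases, $\Phi(x_{t+1})+\frac\chi{2\eta}\|x_{t+1}-u\|^2\le\Phi(u)$. By smoothness, for every $x\in\operatorname{dom}g$,
$$\tfrac{1-\eta L}{2\eta}\|x-x_t\|^2\le\Phi(x)-F(x)-\langle e_t,x-x_t\rangle\le\tfrac{1+\eta L}{2\eta}\|x-x_t\|^2 .$$
Apply the lower bound at $x_{t+1}$ and the upper bound at $u$, and use $\eta L\le\frac14$. ∎

### Case 1: $\eta\rho>1/8$

Here the hypothesis gives $\eta^2L^2m^2/b\le1/512$. Let
$$S=\sum_{t<m}\mathbb E\|x_{t+1}-x_t\|^2,\qquad\mathcal N=2\eta\sum_{t<m}\mathbb E\|e_t\|^2 .$$
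Since $\mathbb E\|x_t-x_0\|^2\le tS$, (11) gives $\mathcal N\le\eta L^2m^2S/b\le S/(8\eta)$.

Lemma 4 with $u=x_t$ and Young's inequality give
$$r(x_{t+1})\le r(x_t)-\tfrac1{4\eta}\|x_{t+1}-x_t\|^2+2\eta\|e_t\|^2 .$$
Summing yields $\mathbb E\,r(x_m)\le r(x_0)-S/(4\eta)+\mathcal N\le r(x_0)-\mathcal N$.

Next apply Lemma 4 with $u=\hat x_t$, together with
$$\langle e_t,u-x_{t+1}\rangle\le2\eta\|e_t\|^2+\tfrac1{4\eta}\big(\|u-x_t\|^2+\|x_{t+1}-x_t\|^2\big).$$
Lemma 3 then gives $r(x_{t+1})\le r(x_t)/(1+q)+2\eta\|e_t\|^2$. Iterating proves the second inequality in (12).

### Case 2: $\eta\rho\le1/8$

We follow moving averages of the iterates. Set
$$\alpha_t=\max\Big\{8\eta\rho,\ \frac1{m-t}\Big\}\quad(0\le t<m),\qquad\alpha_m=1.$$
Then $\alpha_{m-1}=1$, and for $t<m$,
$$\tfrac1m\le\alpha_t\le1,\qquad\alpha_{t+1}\le2\alpha_t,\qquad\alpha_{t+1}(1-\alpha_t)\le\alpha_t. \tag{13}$$
Define
$$A_t=\frac{(1+\eta\rho)\alpha_t}{2\eta},\qquad V_t(u)=r(u)+A_t\|x_t-u\|^2,\qquad\mathcal N=\eta\sum_{t<m}\alpha_t\,\mathbb E\|e_t\|^2 .$$

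**A one-step inequality.** Let $u\in\operatorname{dom}g$ be determined by the history up to $x_t$. Put $w=x_{t+1}-u$ and $u^+=u+\alpha_tw$. Since $L\le\rho$, the function $F$ is $2\rho$-weakly convex, so
$$r(u^+)\le(1-\alpha_t)r(u)+\alpha_tr(x_{t+1})+\rho\alpha_t\|w\|^2 .$$
In Lemma 4 we have $\mathbb E_t\langle e_t,u-x_t\rangle=0$ and $\langle e_t,x_t-x_{t+1}\rangle\le\eta\|e_t\|^2+\frac1{4\eta}\|x_{t+1}-x_t\|^2$. Hence
$$\mathbb E_t\,r(u^+)\le V_t(u)-\frac{\alpha_t(1-3\eta\rho)}{2\eta}\mathbb E_t\|w\|^2+\eta\alpha_t\mathbb E_t\|e_t\|^2 .$$
Moreover $x_{t+1}-u^+=(1-\alpha_t)w$, so (13) gives
$$A_{t+1}\|x_{t+1}-u^+\|^2\le\frac{\alpha_t(1+\eta\rho-\alpha_t)}{2\eta}\|w\|^2 .$$
Add the last two inequalities and use $\alpha_t-4\eta\rho\ge\alpha_t/2$. This gives
$$\mathbb E_t\Big[V_{t+1}(u^+)+\frac1{4\eta}\|u^+-u\|^2\Big]\le V_t(u)+\eta\alpha_t\mathbb E_t\|e_t\|^2. \tag{14}$$

**The first inequality in (12).** Let $u_0=x_0$ and $u_{t+1}=u_t^+$. Then $u_m=x_m$. Put $D_t=u_{t+1}-u_t$ and $S=\sum_{t<m}\mathbb E\|D_t\|^2$. Summing (14) gives
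$$\mathbb E\,r(x_m)\le r(x_0)-\frac S{4\eta}+\mathcal N .$$
It remains to show that $\mathcal N\le S/(8\eta)$.

For $t\ge1$ we have $x_t-x_0=(u_{t-1}-u_0)+D_{t-1}/\alpha_{t-1}$, and so
$$\mathbb E\|x_t-x_0\|^2\le2mS+2\,\mathbb E\|D_{t-1}\|^2/\alpha_{t-1}^2 .$$
Let $\Sigma=\sum_{t<m}\alpha_t\ge1$. By (13), $\alpha_t/\alpha_{t-1}^2\le2m$. With (11), this gives
$$\mathcal N\le\frac{\eta L^2}b(2m\Sigma+4m)S\le\frac{6\eta L^2m\Sigma}b\,S .$$
Bounding the harmonic sum, we have
$$\Sigma\le8\eta\rho m+1+\ln\tfrac1{8\eta\rho}\le8\eta\rho m+(\eta\rho)^{-1/2}.$$
The hypothesis says that $\xi:=\eta Lm\sqrt{\eta\rho/b}\le\frac1{64}$. Therefore
$$\frac{\eta^2L^2m\Sigma}b\le8\xi^2+\frac{L}{\rho\sqrt b}\,\xi\le\frac9{512}<\frac1{48},$$
and $\mathcal N\le S/(8\eta)$ follows.

**The second inequality in (12).** Now use a different sequence: $u_0=x_0$ and $u_{t+1}=(\hat u_t)^+$, with $\hat u_t$ from Lemma 3. Again $u_m=x_m$. Put
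$$W_t=V_t(u_t)+\frac{\alpha_t^2}{4\eta}\|x_t-u_t\|^2 ,$$
so that $W_0=r(x_0)$ and $W_m=r(x_m)$. By (13), $\|u_{t+1}-\hat u_t\|\ge\alpha_{t+1}\|x_{t+1}-u_{t+1}\|$. Thus (14) gives
$$\mathbb E_tW_{t+1}\le V_t(\hat u_t)+\eta\alpha_t\mathbb E_t\|e_t\|^2. \tag{15}$$

Young's inequality gives
$$\|x_t-\hat u_t\|^2\le(1+\alpha_t/4)\|x_t-u_t\|^2+(1+4/\alpha_t)\|\hat u_t-u_t\|^2 .$$
Since $A_t(1+4/\alpha_t)\le3/\eta$, Lemma 3 yields
$$V_t(\hat u_t)\le\frac{r(u_t)}{1+q}+A_t\Big(1+\frac{\alpha_t}4\Big)\|x_t-u_t\|^2 .$$
We have $q\le\alpha_t/288$, so $(1+q)(1+\alpha_t/4)\le1+\frac49\alpha_t$. We also have $\frac49\alpha_tA_t\le\alpha_t^2/(4\eta)$. Hence $V_t(\hat u_t)\le W_t/(1+q)$. Substituting this in (15) and iterating completes the proof. ∎

**Remark 1.** The argument of Case 1 uses the estimator and the value of $\rho$ only to obtain $\mathcal N\le S/(8\eta)$. Consider the recursive estimator
$$v_0=\nabla f(x_0),\qquad v_t=v_{t-1}+\nabla f_{i_t}(x_t)-\nabla f_{i_t}(x_{t-1}).$$
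Its errors form a martingale, so $\mathbb E\|e_t\|^2\le L^2S$. Thus (12) holds for every $\rho$ when $\eta\le1/(4L\sqrt m)$. Taking $m=n$ and $\eta=1/(4L\sqrt n)$ gives the bound stated in Section 3.4.

## E Proof of Theorem 4

Note that $\max\{b,n^{2/3}\}\le\Gamma\le n$.

**Upper bound.** Take $m=\lceil n/b\rceil$ and $\eta=b/(128\Gamma L)$. Then $\eta L\le\frac14$ and
$$\frac n{128\Gamma}\le\eta Lm\le\frac n{64\Gamma}.$$
We check that $R\ge n/\Gamma$. If $\Gamma\ge n/\sqrt b$, this follows from $R\ge\sqrt b$. Otherwise $\Gamma^3\ge n^2\rho/L$, and $R^2\ge b/(\eta\rho)\ge\Gamma L/\rho\ge n^2/\Gamma^2$.

Theorem 3 therefore applies. Its contraction factor is at most $1-\frac14\min\{1,\eta\mu m/36\}$. So $O((1+\Gamma\kappa/n)\log(1/\epsilon))$ epochs suffice, and each costs at most $5n$ gradients.

**Lower bound.** Let $\kappa\ge Cn^{1/3}$, and fix any $\eta<1/L$ and $m$. Note that $\ln\frac1{2\epsilon}\ge\frac12\ln\frac1\epsilon$.

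Suppose first that $\eta L\le b/\Gamma$ or $n<64$. In either case $b/(\eta L)\ge\Gamma/64$. Use Section A with $\ell=0$ and $g_0=\iota_{\{z=0\}}$, which satisfies Assumption 1. Every step multiplies $s$ by $1-\eta a\ge e^{-2\eta a}$. By Lemma 1 and (3), accuracy $\epsilon$ requires $mk\ge\ln\frac1{2\epsilon}\big/(32\eta\mu)$. The cost is at least $2bmk=\Omega(\Gamma\kappa\log(1/\epsilon))$.

Suppose now that $\eta L>b/\Gamma$ and $n\ge64$. Then $\Gamma>b$, so $\Gamma$ equals the minimum in its definition. Consequently
$$R^2\le\max\{b,\ \Gamma L/\rho\}\le n^2/\Gamma^2\le n^{2/3}\le n/4 .$$
In particular $\kappa\ge CR$, so Theorem 1 applies. Accuracy $\epsilon$ requires $k\ge\frac{\kappa}{CR}\ln\frac1{2\epsilon}$, and the cost is at least
$$nk\ge\frac{\Gamma\kappa}C\ln\frac1{2\epsilon}.$$

Finally, $n\le\Gamma\kappa$ in this range of $\kappa$, so the upper and lower bounds agree up to universal constants. ∎
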